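# Non-Bayesian Social Learning with Observation Reuse: Convergence by Induction over Cuts

Claude

*Autonomous unpublished manuscript*

We give a short proof that the social learning rule of Bhotto and Tay, which reuses observations and includes a varentropy term, concentrates every agent's belief on the optimal hypothesis set almost surely. As in their work, there are finitely many hypotheses, observations are independent and stationary, likelihoods are bounded away from zero, and some optimal hypothesis has positive prior at every agent. The doubly stochastic weights may vary in time, subject to the standard positivity and connectivity conditions on which their proof relies. Earlier proofs rest on the convergence of products of weight matrices. We replace that theory with one induction over subsets of agents, and quote only the strong law of large numbers. We also show that the $M^2$ speed-up stated in their finite-time bound, where $M$ is the length of the reuse window, is false in general. We prove the bound with this factor removed and a term for the priors added.

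**Additional Key Words and Phrases:** Non-Bayesian social learning, observation reuse, varentropy, time-varying networks, cuts

## 1 INTRODUCTION

In non-Bayesian social learning, each agent repeatedly pools its neighbors' beliefs and corrects the result with its own observations [6]. When the pooling is geometric, the logarithms of the belief ratios obey a linear recursion. If the weights are doubly stochastic, the network average of these logarithms is a running sum of log-likelihood ratios, to which the law of large numbers applies. The difficulty is to show that every agent follows the average, even though the links change and the agents' own data may favor different hypotheses.

### 1.1 Related Work

Geometric pooling on a fixed graph is analyzed in [7, 9, 15], and recently in [14], through the convergence of the powers of the weight matrix. In particular, [15] shows that each agent stays within a bounded distance of a centralized learner. We use the same separation into an average and a bounded deviation.

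Nedić, Olshevsky and Uribe [12] treat time-varying graphs with the least Kullback-Leibler (LKL) rule, as it is called in [3]. Bhotto and Tay [3] extend this rule to the Observation Reusing Varentropy constrained (ORV) algorithm and adapt the proof of [12]. Both proofs expand the recursion into matrix products and quote the mixing bound

$$
\Big|[A_kA_{k-1}\cdots A_t]_{ij}-\tfrac1n\Big|\le \sqrt2\,\lambda^{k-t},\qquad \lambda\in(0,1). \tag{1}
$$

This bound carries the network part of the argument. It derives from [11], which uses a variance identity, an estimate of the weight across a cut, a sorting argument and a discrete Poincaré inequality. A more elementary route [13] shows that long products have positive entries, deduces that they contract, and iterates the contraction. Its constants are exponential in the number of agents.

Our method draws on ideas from other settings. Inductions that bound the total load of every subset by a function of its size were used for load balancing in [1, 2]. Related arguments for Markov chains appear in [8, 10]. Examining a cut at a time when it is crossed is an idea of [11]. The random set in our proof is one step of the voter model [4], for which the expected decrease of $|S|(n-|S|)$ is a classical calculation.

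### 1.2 Our Contributions

We prove the main theorem of [3], its Proposition 1, for every window length, every varentropy weight, and time-varying directed networks (Assumptions 1–4 below). The proof shows by induction that the total excess over the network average held by a set $S$ of agents is at most a constant times $|S|(n-|S|)$. It uses no matrix products, eigenvalues or contraction estimates. To our knowledge, this argument has not been used for social learning. It also gives a disagreement bound that is smaller by a factor of $n$ than the one obtained by summing (1) with the general value of $\lambda$ in [12].

Proposition 2 of [3] is a finite-time bound stated without proof. We give a counterexample to it and prove a corrected version under the same assumptions.

Section 2 describes the model and Section 3 the update rule. Section 4 states the results, and Section 5 concludes. Appendix A contains the entire proof of the main theorem, and Appendices B and C treat the finite-time bound.

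## 2 NON-BAYESIAN SOCIAL LEARNING

The agents form the set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. At time $k$, agent $i$ observes $s_{i,k}$, which takes values in a finite set and has distribution $f_i$. All observations are independent.

For each $\theta$ in a finite hypothesis set $\Theta$, agent $i$ has a probability mass function $l_i(\cdot|\theta)$. None of these needs to equal $f_i$. Its belief $\mu_{i,k}$ is a probability distribution on $\Theta$, and its prior $\mu_{i,0}$ is given.

At step $k\ge0$, agent $i$ places weight $[A_k]_{ij}$ on agent $j$, where $A_k$ is a deterministic doubly stochastic matrix. We write $\bar x$ for the average of the coordinates of $x\in\mathbb R^n$, $\mathbf 1$ for the all-ones vector, and $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence.

## 3 VARENTROPY AND OBSERVATION REUSE

Fix a window length $M\ge1$ and a weight $\beta\ge0$, and let

$$
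g_i(s|\theta)=\log l_i(s|\theta)-\beta\log^2 l_i(s|\theta).
$$

The ORV update is

$$
\mu_{i,k+1}(\theta)=\frac1{Z_{i,k+1}}\prod_{j=1}^n\mu_{j,k}(\theta)^{[A_k]_{ij}}\,
\exp\Big(\sum_{m=1}^M g_i(s_{i,k+2-m}|\theta)\Big), \tag{2}
$$

where $Z_{i,k+1}$ normalizes the belief and $0^0=1$. This is Eq. (16) of [3], with the index $k+2-M$ in its first line read as $k+2-m$, as in the appendix of that paper. The LKL rule is the case $M=1$, $\beta=0$.

We take the observations at times $2-M,\dots,0$ to be available, so that the first window is full. Omitting them changes each log-belief ratio by a bounded amount, and Propositions 1 and 3 below remain valid.

## 4 CONVERGENCE ANALYSIS FOR ORV

The following definitions and Assumptions 1–3 are those of [3].

**DEFINITION 1.** *The confidence of agent $i$ in $\theta$ is*

$$
C_{i,M}(\theta)=-M\Big(D\big(f_i\,\|\,l_i(\cdot|\theta)\big)+\beta\,\mathbb E_{f_i}\big[\log^2 l_i(\cdot|\theta)\big]\Big),
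$$

*and the group confidence is $C_M(\theta)=\sum_i C_{i,M}(\theta)$.*

**DEFINITION 2.** *Let $C_M^*=\max_\theta C_M(\theta)$. The optimal hypothesis set $\Theta^*$ consists of the hypotheses that attain this maximum.*

**ASSUMPTION 1.** *$\Theta^*\ne\Theta$.*

**ASSUMPTION 2.** *The set $\hat\Theta^*$ of optimal hypotheses to which every agent gives positive prior belief is nonempty.*

**ASSUMPTION 3.** *There is $\alpha\in(0,1)$ such that $l_i(s|\theta)>\alpha$ for all $i$ and $\theta$ whenever $f_i(s)>0$.*

The network enters the proof in [3] through (1), which is quoted from [12]. We state the conditions under which [12] gives that bound, with $\lambda=(1-\eta/(4n^2))^{1/B}$. Remark 2 covers the case in which (1) itself is taken as the hypothesis.

**ASSUMPTION 4.** *There are $\eta>0$ and an integer $B\ge1$ with the following properties. Every diagonal entry and every nonzero entry of each $A_k$ is at least $\eta$. For each $r\ge0$, the directed graph with an edge $j\to i$ whenever $[A_t]_{ij}>0$ for some $rB\le t<(r+1)B$ is strongly connected.*

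**PROPOSITION 1.** *Under Assumptions 1–4, for every agent $i$ and every $\theta_v\notin\Theta^*$, almost surely*

$$
\limsup_{k\to\infty}\frac1k\log\mu_{i,k}(\theta_v)\le-\frac{C_M^*-C_M(\theta_v)}{n}<0. \tag{3}
$$

*Hence every agent's belief concentrates on $\Theta^*$ almost surely. If all priors are positive at $\theta_v$, then for each $\theta_w\in\hat\Theta^*$, the quantity $\frac1k\log\big(\mu_{i,k}(\theta_v)/\mu_{i,k}(\theta_w)\big)$ converges almost surely to $-(C_M^*-C_M(\theta_v))/n$.*

PROOF. See Appendix A. $\square$

For the finite-time bound, define

$$
a=\log\frac1\alpha+\beta\log^2\alpha,\qquad
\Lambda=\frac{4(n-1)B}{\eta},\qquad
\gamma_{M,2}=\frac1n\min_{\theta\notin\Theta^*}\big(C_M^*-C_M(\theta)\big).
$$

Then $\gamma_{M,2}=M\gamma_{1,2}$, and $a$ is the quantity called $\log(\alpha_s)$ in [3]. Given $\theta_v\notin\Theta^*$ and $\theta_w\in\hat\Theta^*$, put

$$
h_j=C_{j,M}(\theta_v)-C_{j,M}(\theta_w),\qquad \Delta=\sum_j|h_j|,
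$$

and let $b$ be any real number such that $\mu_{j,0}(\theta_v)\le e^b\mu_{j,0}(\theta_w)$ for all $j$. For uniform priors we take $b=0$.

**PROPOSITION 2.** *Under Assumptions 1–4, for every such pair $\theta_v,\theta_w$, every agent $i$ and every $\rho\in(0,1)$,*

$$
\mathbb P\Big(\mu_{i,k}(\theta_v)\ge\exp\Big(-\frac k2\gamma_{M,2}+b+\Lambda\Delta\Big)\Big)\le\rho
\qquad\text{for all } k\ge\frac{8a^2\log(1/\rho)}{\gamma_{1,2}^2}. \tag{4}
$$

PROOF. See Appendix B. $\square$

The statement in [3] has the offset

$$
\gamma_{i,1}=\max_{\theta_v\notin\Theta^*}\max_{\theta_w\in\Theta^*}\Big(\frac{\sqrt2}{1-\lambda}\Delta+h_i\Big)
$$

in place of $b+\Lambda\Delta$, and it asserts the bound for

$$
k\ge\Big\lceil\frac{8a^2\log(1/\rho)}{M^2\gamma_{1,2}^2}+1\Big\rceil. \tag{5}
$$

The factor $M^2$ in (5) cannot be kept.

**PROPOSITION 3.** *For every $\beta\ge0$ there is a two-agent model, with uniform priors and satisfying Assumptions 1–4, in which the following holds for all sufficiently large $M$. The probability bound in (4) fails for some $\rho$ and some $k$ satisfying (5), even if $b+\Lambda\Delta$ is replaced by an arbitrary finite constant.*

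PROOF. See Appendix C. $\square$

**REMARK 1.** Reuse multiplies the decay exponent in (3) by $M$, but it also enlarges the fluctuations, because the same samples are counted repeatedly. In the proof of (4) these two effects cancel.

**REMARK 2.** Suppose that (1) holds for some $\lambda$, whether or not Assumption 4 does. Then Proposition 1 still holds, and Proposition 2 holds with $\gamma_{i,1}$ in place of $\Lambda\Delta$ (see Appendix B). Thus the only changes we make to the bound of [3] are the removal of $M^2$ and the inclusion of the prior term $b$.

**REMARK 3.** For $\lambda=(1-\eta/(4n^2))^{1/B}$, the inequality $1-\lambda\le-\log\lambda$ gives $1/(1-\lambda)\ge B(4n^2/\eta-1)$. Hence $\sqrt2/(1-\lambda)-1\ge4n^2B/\eta\ge n\Lambda$, and so $\Lambda\Delta\le\gamma_{i,1}/n$. The elementary argument therefore improves the general network constant.

## 5 CONCLUSION

Under Assumptions 1–4, almost sure convergence of the ORV algorithm follows from one induction over subsets of agents and the strong law of large numbers. Each subset is examined only from the last time it received information from outside, so there is no need to follow information along paths. The same induction gives a corrected finite-time bound. It would be interesting to find an equally short argument with polynomial constants for push-sum versions of the update, whose weights are not doubly stochastic.

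## A PROOF OF PROPOSITION 1

We first show that averaging with bounded inputs keeps every agent near the network average.

**LEMMA 1.** *Under Assumption 4, let $x_0=0$ and $x_{k+1}=A_kx_k+u_k$, where $\|u_k\|_1\le c$ for all $k$. Then $|x_{i,k}-\bar x_k|\le\Lambda c$ for all $i$ and $k$.*

PROOF. Let $y_k=x_k-\bar x_k\mathbf 1$, $y_k(S)=\sum_{i\in S}y_{i,k}$ and $K=4Bc/\eta$. We prove by strong induction on $k$ that

$$
y_k(S)\le F(S):=K|S|(n-|S|)\qquad\text{for all }S\subseteq\mathcal N. \tag{6}
$$

Taking $S=\{i\}$, and then changing the signs of the inputs, gives the lemma.

Both sides of (6) vanish for $S=\emptyset$ and $S=\mathcal N$, so fix any other $S$. For a step $t<k$, let $p_j=\sum_{i\in S}[A_t]_{ij}$. These numbers lie in $[0,1]$ and sum to $|S|$. We have $y_{t+1}=A_ty_t+u_t-\bar u_t\mathbf 1$, and the input contributes $\sum_i(1_{\{i\in S\}}-|S|/n)u_{i,t}\le c$ to $y_{t+1}(S)$. Therefore

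$$
y_{t+1}(S)\le\sum_jp_j\,y_{j,t}+c. \tag{7}
$$

Call step $t$ *open* if $p_j>0$ for some $j\notin S$. By Assumption 4, any $2B$ consecutive steps include an open one.

If step $t$ is not open, then $p$ is the indicator of $S$, and (7) reads $y_{t+1}(S)\le y_t(S)+c$.

If step $t$ is open, choose $j\notin S$ with $p_j>0$. Then $p_j\ge\eta$ and $1-p_j\ge[A_t]_{jj}\ge\eta$, so $p_j(1-p_j)\ge\eta/2$. Form a random set $R$ by including each agent $q$ independently with probability $p_q$. Its size has mean $|S|$ and variance at least $\eta/2$. With the expectation taken over $R$ only, the induction hypothesis at time $t$ gives

$$
\sum_qp_q\,y_{q,t}=\mathbb E\,y_t(R)\le\mathbb E\,F(R)=F(S)-K\operatorname{Var}|R|\le F(S)-2Bc .
$$

Now let $t$ be the last open step before $k$. Then $k-t\le2B$, and the two cases give

$$
y_k(S)\le F(S)-2Bc+(k-t)c\le F(S).
$$

If no step before $k$ is open, then $k<2B$ and $y_k(S)\le kc\le K\le F(S)$. This includes the case $k=0$. $\square$

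To prove the proposition, fix $\theta_v\notin\Theta^*$ and $\theta_w\in\hat\Theta^*$, and choose $b$ as in Section 4. Define vectors $L_t$ and $u_k$ by

$$
L_{i,t}=g_i(s_{i,t}|\theta_v)-g_i(s_{i,t}|\theta_w),\qquad u_k=\sum_{m=1}^ML_{k+2-m}.
$$

Almost surely, Assumption 3 gives $-a\le g_i\le0$ at every observation, so $|L_{i,t}|\le a$ and $\|u_k\|_1\le nMa$. Definition 1 gives $M\,\mathbb EL_{i,t}=h_i$.

Let $x_k$ be the sequence of Lemma 1 with these inputs. The beliefs at $\theta_w$ stay positive, so we may divide (2) at $\theta_v$ by (2) at $\theta_w$. The normalization cancels, and induction on $k$ yields

$$
\mu_{i,k}(\theta_v)\le\frac{\mu_{i,k}(\theta_v)}{\mu_{i,k}(\theta_w)}\le e^{\,b+x_{i,k}}. \tag{8}
$$

Since $A_k$ preserves averages, the strong law of large numbers, applied once for each $m$, gives

$$
\frac{\bar x_k}{k}=\sum_{m=1}^M\frac1k\sum_{t=0}^{k-1}\bar L_{t+2-m}\longrightarrow\bar h=-\frac{C_M^*-C_M(\theta_v)}{n}\qquad\text{almost surely.}
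$$

By Lemma 1, $x_{i,k}/k$ has the same limit, and (8) gives (3). As $\Theta$ is finite, the beliefs concentrate on $\Theta^*$.

If all priors are positive at $\theta_v$, the second inequality in (8) also holds in reverse with a different constant $b$. This proves the last assertion. $\square$

## B PROOF OF PROPOSITION 2

We keep the notation of Appendix A. The vectors $\mathbb Ex_k$ satisfy the recursion of Lemma 1 with the constant input $h$. Hence

$$
\mathbb Ex_{i,k}\le k\bar h+\Lambda\Delta\le-k\gamma_{M,2}+\Lambda\Delta. \tag{9}
$$

By (8) and (9), the event in (4) implies $x_{i,k}-\mathbb Ex_{i,k}\ge k\gamma_{M,2}/2$.

Hoeffding's inequality [5] states that, for independent variables with $|X_\tau|\le a_\tau$ and for $z>0$,

$$
\mathbb P\Big(\sum_\tau(X_\tau-\mathbb EX_\tau)\ge z\Big)\le\exp\Big(-\frac{z^2}{2\sum_\tau a_\tau^2}\Big).
$$

To apply it, write

$$
x_k=\sum_{t=0}^{k-1}A_{k-1}\cdots A_{t+1}u_t, \tag{10}
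$$

where an empty product is the identity. Let $n_\tau$ be the number of the inputs $u_0,\dots,u_{k-1}$ that contain $L_\tau$. Then $n_\tau\le M$ and $\sum_\tau n_\tau=kM$.

The matrices in (10) are deterministic and stochastic. Collecting terms therefore gives $x_{i,k}=\sum_\tau X_\tau$, where $X_\tau$ depends only on $L_\tau$ and $|X_\tau|\le an_\tau$. Since $\sum_\tau n_\tau^2\le kM^2$, the probability in (4) is at most

$$
\exp\Big(-\frac{(kM\gamma_{1,2}/2)^2}{2a^2kM^2}\Big)=\exp\Big(-\frac{k\gamma_{1,2}^2}{8a^2}\Big)\le\rho. \qquad\square
$$

It remains to justify Remark 2. If (1) holds, then (10) gives

$$
x_{i,k}-\bar x_k=\sum_{t=0}^{k-1}\sum_j\Big([A_{k-1}\cdots A_{t+1}]_{ij}-\frac1n\Big)u_{j,t}.
$$

Summing (1) proves Lemma 1 with $1+\sqrt2/(1-\lambda)$ in place of $\Lambda$. Assumption 4 is used nowhere else, so Proposition 1 follows.

For the input $u_t=h$, the term $t=k-1$ equals $h_i-\bar h\le h_i+\Delta/n$. The term $t=k-2$, if present, is at most $(1-1/n)\Delta$. By (1), the remaining terms total at most $\sqrt2\lambda\Delta/(1-\lambda)$. The whole sum is thus at most $h_i+\sqrt2\Delta/(1-\lambda)\le\gamma_{i,1}$, and this bound can replace $\Lambda\Delta$ in (9).

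## C PROOF OF PROPOSITION 3

Take $n=2$, $\Theta=\{\theta_1,\theta_2,\theta_3\}$, uniform priors, and $[A_k]_{ij}=1/2$ for all $i,j,k$. Observations lie in $\{0,1\}$, with $f_i(0)=2/3$. Let $l_i(0|\theta_i)=1/3$, and let $l_i(\cdot|\theta_p)=f_i$ for $p\ne i$. Neither agent can identify $\theta_3$ alone.

The function $\varphi(z)=\log z-\beta\log^2z$ is increasing on $(0,1]$, so $d=\varphi(2/3)-\varphi(1/3)>0$. For $p=1,2$ we have $C_M(\theta_3)-C_M(\theta_p)=Md/3$. Thus $\Theta^*=\{\theta_3\}$ and $\gamma_{1,2}=d/6$. Assumptions 1–4 hold with $\alpha=1/4$, $\eta=1/2$ and $B=1$.

With probability $(2/9)^{k+M-1}$, agent 1 observes only ones and agent 2 only zeros at times $2-M,\dots,k$. On this event, $\theta_1$ maximizes every likelihood factor in (2). By induction it maximizes both agents' beliefs up to time $k$, so $\mu_{i,k}(\theta_1)\ge1/3$. For any finite constant $G$ and all sufficiently large $k$, it follows that

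$$
\mathbb P\Big(\mu_{i,k}(\theta_1)\ge\exp\Big(-\frac k2\gamma_{M,2}+G\Big)\Big)\ge\Big(\frac29\Big)^{k+M-1}. \tag{11}
$$

For $k\ge2$, the choice $\rho=\exp\big(-(k-1)M^2\gamma_{1,2}^2/(8a^2)\big)$ satisfies (5) with equality. If $M^2>8a^2\log(9/2)/\gamma_{1,2}^2$, this $\rho$ is smaller than the right side of (11) for all sufficiently large $k$. The bound therefore fails. $\square$
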